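# Which Lag Weights Give a Consistent Specification Test of the Quantile Autoregression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bierens-type tests of the quantile autoregression condition on the history of the dependent variable and of a set of factors through a sequence of lag weights. In applications this sequence is tied to one or two parameters. We determine when consistency survives such a restriction. For any family of weights with a free scale, the test is consistent against all finitely dependent alternatives if and only if the weights satisfy no polynomial equation. For log-linear families the same condition characterises consistency against all stationary ergodic alternatives, and a single parameter suffices if the weights are powers of the primes. The usual distributed lags fail the condition. For each of them there is a Gaussian AR(1) series whose innovation is almost perfectly predicted by an omitted factor, while the bootstrap test has asymptotic power equal to its size.

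## 1 Introduction

The quantile autoregression (QAR) of Koenker and Xiao (2006) is dynamically correct when nothing in the past helps to predict whether the next observation will fall below its modelled quantile. Phella (2020) tests this property with an information set that also contains latent factors. A first test examines the QAR and, if it rejects, a second examines the factor-augmented model (FA-QAR). A failure to reject is read as evidence of correct specification, a reading that depends on the tests being consistent.

Both tests correlate the quantile violations with the exponential of a weighted sum of past observations. Following de Jong (1996), the theory lets the lag weights range over an infinite-dimensional box. The empirical application gives lag $l$ of each series the weight $\Gamma(l+1)^{-2}$, with one $\Gamma\in[0,3]$ per series. We ask whether this test is still consistent and, if it is not, which restrictions on the lag weights are harmless.

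Earlier work gives sufficient conditions. With finitely many conditioning variables, the weights may range over any set with nonempty interior (Bierens, 1990; Stinchcombe and White, 1998; for quantiles, Escanciano and Velasco, 2010). For the infinite past, de Jong (1996) uses one free parameter per lag. Bierens (1988) compresses the past into a single ARMA index, but only for rational-valued data. In probability, Cuesta-Albertos, Fraiman and Ransford (2007) show that a set of one-dimensional projections determines every compactly supported law on $\mathbb R^n$ exactly when it lies on no projective hypersurface. These results do not settle the time series question. The conditioning vector is infinite, and any change in the conditional law of the present also changes the law of the past.

We make three contributions. First, for every family of weights with a free scale, we give a necessary and sufficient condition for consistency against finitely dependent alternatives. Second, for log-linear families we extend the characterisation to all stationary ergodic alternatives. This reduces de Jong's infinitely many nuisance parameters to one, for continuous data. Third, we show that with the weights above, and with Koyck, Almon or rational lags, a model can have almost perfectly predictable errors and still be rejected with limiting probability equal to the nominal level.

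The proofs borrow several ideas. Differentiating a bump function to annihilate a set of projections is a device of the Cramér–Wold literature (Bélisle, Massé and Ransford, 1997). The passage from power series in infinitely many variables to Dirichlet series is due to Bohr (1913). Our Lemma 2 is related to the theorem of Gutmann et al. (1991) on zero–one functions with finitely many prescribed marginals. Its proof uses the oscillation step of convex integration, as in De Lellis and Székelyhidi (2009).

Section 2 sets out the tests and characterises their consistency. Section 3 treats predictable alternatives, and Section 4 applies the results to specific lag weights. Section 5 concludes. The main proofs are in the Appendix.

## 2 The Framework

### 2.1 Test Statistics

Let $Z_t=(y_t,F_t')'\in\mathbb R^{k+1}$, where $F_t$ contains $k$ factors, and let $\mathcal F_t=\sigma(Z_s:s\le t)$. Fix $p\ge1$. In the first test the regressors are $R_t=(1,y_{t-1},\dots,y_{t-p})'$. In the second test $R_t$ also contains $F_{t-1}$. Our results hold for either choice. For a finite grid $\mathcal T\subset(0,1)$, the hypothesis is

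$$H_0:\quad \text{for each }\tau\in\mathcal T\text{ there is }\theta\text{ with }\Pr(y_t\le R_t'\theta\mid\mathcal F_{t-1})=\tau\ \text{ a.s.}$$

Correct dynamic specification thus refers to the entire past, as in the introduction and Assumption G1 of Phella (2020).

Index the past by $i=(c,l)$, where $c\in\{0,\dots,k\}$ is a series, $c=0$ being $y$, and $l\ge1$ is a lag. Put

$$x_{t,i}=\arctan Z_{c,t-l},\qquad w_t(\xi)=\exp\Big(\sum_i\xi_ix_{t,i}\Big).$$

The lag weights $\xi$ range over a set $\Xi$ that contains a nonzero point and lies in a box $|\xi_i|\le A_i$, where $A_{(c,l)}=\bar\Gamma l^{-2}$. Lags that precede the sample are dropped when $w_t$ is computed. With $\hat\theta(\tau)$ the quantile regression estimator, define

$$S_T(\xi,\tau)=T^{-1/2}\sum_{t=1}^T\big[1(y_t\le R_t'\hat\theta(\tau))-\tau\big]w_t(\xi).$$

Let $\mu$ be a probability measure with full support on $\Xi\subset\ell^1$. The statistic $\|S_T\|_\circ$ is any one of

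$$\Big(\sum_\tau\int S_T^2\,d\mu\Big)^{1/2},\qquad \max_\tau\Big(\int S_T^2\,d\mu\Big)^{1/2},\qquad \sup_{\xi,\tau}|S_T|.$$

Critical values come from resampling the triples $(y_t,R_t,w_t)$ independently, as in Corradi, Fernandez and Swanson (2009) and Phella (2020). If $N_t$ is the number of times triple $t$ is drawn and $\hat\theta^*$ is the bootstrap estimator, then

$$S_T^*(\xi,\tau)=T^{-1/2}\sum_{t=1}^TN_t\big[1(y_t\le R_t'\hat\theta^*(\tau))-\tau\big]w_t(\xi)-S_T(\xi,\tau).$$

The test rejects when $\|S_T\|_\circ$ exceeds the conditional $1-\alpha$ quantile of $\|S_T^*\|_\circ$, where $0<\alpha<1$.

We treat the factors as observed, which isolates the role of the weights. For the first test, estimated factors give the same conclusions whenever $\sum_t|\hat F_t-F_t|^2=o_p(1)$. Indeed, $w_t$ then changes by at most $C\sum_ll^{-2}|\hat F_{t-l}-F_{t-l}|$, so $S_T$ and $S_T^*$ change by $o_p(1)$ by the Cauchy–Schwarz inequality.

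### 2.2 Assumptions

A process is called *regular* if it satisfies the following conditions, none of which presupposes $H_0$.

**Assumption A: Stationarity.** $\{Z_t\}$ is strictly stationary and ergodic, and $E|Z_t|^2<\infty$.

**Assumption B: Conditional density.** Given $\mathcal F_{t-1}$, $y_t$ has a density $f_t$ bounded by a constant. For each $\tau\in\mathcal T$ there is $\theta(\tau)$ such that:

1. $E[\psi_t(\tau)R_t]=0$, where $\psi_t(\tau)=1(y_t\le R_t'\theta(\tau))-\tau$;
2. $f_t$ is a.s. continuous at $R_t'\theta(\tau)$;
3. $J(\tau)=E[f_t(R_t'\theta(\tau))R_tR_t']$ is positive definite.

**Assumption C: Nondegeneracy.** For some $\xi\in\Xi$, $w_t(\xi)$ is not a.s. a linear function of $R_t$.

By Assumption B the expected tick loss, which is convex, has zero gradient and positive definite Hessian at $\theta(\tau)$. Hence $\theta(\tau)$ is its unique minimiser, and $H_0$ holds exactly when $E[\psi_t(\tau)\mid\mathcal F_{t-1}]=0$ for all $\tau\in\mathcal T$.

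Assumption C holds whenever $Z_t$ has a Lebesgue density given $\mathcal F_{t-1}$. To see this, take $\xi\ne0$ and $n\ge p$ such that $\xi$ has a nonzero weight at some lag $l\le n$. Given $\mathcal F_{t-n-1}$, $w_t(\xi)$ is a bounded, nonconstant, real analytic function of $(Z_{t-1},\dots,Z_{t-n})$. It can agree with an affine function only on a null set.

We call the test *consistent against a class* if its rejection probability tends to one for every regular process in that class that violates $H_0$.

### 2.3 Asymptotic rejection probability

An *instrument* $h_t$ is either a coordinate of $R_t$ or $w_t(\xi)$ for some $\xi\in\Xi$.

**Lemma 1:** *Let Assumptions A–C hold.*

*(i) If $E[\psi_t(\tau)w_t(\xi)]\ne0$ for some $(\xi,\tau)\in\Xi\times\mathcal T$, the rejection probability tends to one.*

*(ii) Suppose that, for some $r\ge1$, $E[\psi_t(\tau)h_t\mid\mathcal F_{t-r}]=0$ for all $\tau\in\mathcal T$ and all instruments. Then the rejection probability has a limit smaller than one.*

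*(iii) If in addition $E[\psi_t(\tau)h_t\,\psi_s(\tau')\tilde h_s]=0$ for all $s<t$, all $\tau,\tau'\in\mathcal T$ and all instruments $h,\tilde h$, this limit is $\alpha$.*

Part (iii) applies under $H_0$ with $r=1$. The test therefore has the correct asymptotic size for every $\Xi$, and the choice of weights matters only for power.

### 2.4 Consistency

A *polynomial relation* is a nonzero real polynomial in finitely many of the $\xi_i$ that vanishes on $\Xi$. For example, the weights $\Gamma(l+1)^{-2}$ of one series satisfy $4\xi_1-9\xi_2=0$. Applying $4\partial_1-9\partial_2$ to $(1-x_1^2)(1-x_2^2)$ and integrating by parts gives

$$\int_{[-1,1]^2}\big[9x_2(1-x_1^2)-4x_1(1-x_2^2)\big]e^{\Gamma(x_1/4+x_2/9)}\,dx=0\quad\text{for every }\Gamma .$$

A cubic in two lags is therefore orthogonal to the whole family. The next theorem shows that every polynomial relation leads to a stationary alternative that the test misses, and gives a converse.

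We say that $\Xi$ has a *free scale* if $s\xi\in\Xi$ whenever $\xi\in\Xi$ and $0<s\le1$. A process is *finitely dependent* if, for some $m$, $(Z_s)_{s\le t}$ is independent of $(Z_s)_{s>t+m}$.

**Theorem 1:** *(i) If $\Xi$ satisfies a polynomial relation, there is a regular, finitely dependent Markov process of finite order that violates $H_0$ and for which the rejection probability has a limit smaller than one.*

*(ii) If $\Xi$ has a free scale and satisfies no polynomial relation, the test is consistent against all finitely dependent processes.*

For a large class of families the restriction on dependence can be removed. Call $\Xi$ *log-linear* if it consists of the sequences

$$\xi_i(\gamma)=\xi_i^0\,e^{-\gamma'\lambda_i},\qquad\gamma\in\mathcal G,$$

where $\xi_i^0\neq0$, $\lambda_i\in\mathbb R^g$, and $\mathcal G\subset\mathbb R^g$ is open and nonempty.

**Theorem 2:** *For a log-linear family the following are equivalent.*

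*(a) The test is consistent against all stationary ergodic processes.*

*(b) The test is consistent against all finitely dependent processes.*

*(c) $\Xi$ satisfies no polynomial relation.*

*(d) The vectors $\lambda_i$ are linearly independent over the integers.*

Condition (d) can hold with $g=1$, although the conditioning set is infinite. At least one parameter is needed, because a finite set $\Xi$ always satisfies a polynomial relation.

## 3 Performance Against Predictable Alternatives

The alternative in Theorem 1 is a small perturbation of independent noise. One might hope that gross misspecification is always detected. For the usual weights it is not.

Let $D_c(n)$ be the dimension of the smallest real algebraic set containing $\{(\xi_{c,1},\dots,\xi_{c,n}):\xi\in\Xi\}$. If these $n$ weights are polynomials in $g$ quantities, then $D_c(n)\le g$.

As a reference model, take any Gaussian vector autoregression

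$$Z_t=B_0+BZ_{t-1}+\varepsilon_t,\qquad\varepsilon_t\ \text{i.i.d. }N(0,\Sigma),\tag{1}$$

with $\Sigma$ positive definite and $B$ of spectral radius less than one. It is a correctly specified FA-QAR. It is also a correctly specified QAR if the lagged factors are absent from its first equation. For any process $\{Z_t\}$, let $e_t$ be the first coordinate of $Z_t-B_0-BZ_{t-1}$. Put $\sigma^2=\Sigma_{11}$.

**Theorem 3:** *Suppose that $D_c(n)=o(n)$ for some series $c$, and that (1) satisfies $H_0$. For every $\eta\in(0,1)$ there is a regular process with the following properties.*

*(a) $e_t\sim N(0,\sigma^2)$, the coefficients $\theta(\tau)$ are those of (1), and $E[\psi_t(\tau)w_t(\xi)]=0$ for all $\tau\in(0,1)$ and $\xi\in\Xi$.*

*(b) $H_0$ fails. Moreover, for all $\tau\in\mathcal T$,*

$$E\operatorname{Var}(y_t\mid\mathcal F_{t-1})\le\eta\sigma^2,\qquad E\operatorname{Var}(\psi_t(\tau)\mid\mathcal F_{t-1})\le\eta\,\tau(1-\tau).$$

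*(c) The rejection probability tends to $\alpha$.*

*(d) Suppose also that $c\ge1$ and that, under (1), the factors are i.i.d. and independent of $\{y_t\}$. Then the process can be chosen so that $\{y_t\}$ and $\{F_t\}$ each have the same law as under (1).*

In case (d), $y_t$ on its own is exactly a Gaussian AR(1), so the misspecification is purely one of omitted factors. Adding the factors to the information set removes at least a fraction $1-\eta$ of the innovation variance. The two-step procedure nevertheless accepts the QAR with limiting probability $1-\alpha$. By (a), finer grids for $\tau$ or $\xi$ reveal no violated moment condition.

## 4 Application To Distributed Lag Weights

In each family below, the parameters may range over any set that keeps the weights inside the box of Section 2.1.

| Weight on lag $l$ | The first $n$ weights are polynomials in | $D_c(n)$ at most |
|---|---|---|
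| $\Gamma(l+1)^{-2}$ | $\Gamma$ | $1$ |
| Koyck, $\Gamma\rho^l$ | $\Gamma,\rho$ | $2$ |
| Almon, or any span of $g$ fixed sequences | the $g$ coefficients | $g$ |
| Rational (ARMA) lag with $g$ free coefficients | the $g$ coefficients | $g$ |
| $\Gamma\exp(\gamma_1l+\dots+\gamma_gl^g)$ | $\Gamma,e^{\gamma_1},\dots,e^{\gamma_g}$ | $g+1$ |
| $\Gamma(l+u/v)^{-\kappa}$, with $u,v$ fixed positive integers | $\Gamma v^\kappa$ and $\mathfrak p^{-\kappa}$ for primes $\mathfrak p\le vn+u$ | $O(n/\log n)$ |

Theorem 3 applies as soon as one series is weighted by any of these families. The first row is the implementation in Phella (2020). The last row shows that freeing its decay exponent does not restore consistency. Two nearby families do.

**Corollary 1:** *The test is consistent against all stationary ergodic processes for each of the following families.*

*(i) $\xi_{c,l}=\mathfrak p_{c,l}^{-\kappa}$ with a single parameter $\kappa\in(2,3)$, where $\mathfrak p_{c,l}$ is the $((k+1)(l-1)+c+1)$-th prime.*

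*(ii) $\xi_{c,l}=\Gamma_c(l+a)^{-\kappa_c}$ with $\Gamma_c\in(0,3)$ and $\kappa_c\in(2,3)$, where $a>0$ is a fixed transcendental number.*

If the $\Gamma_c$ in (ii) are held fixed and $a>0$ is arbitrary, Theorem 2 gives consistency exactly when $a+1,a+2,\dots$ are multiplicatively independent. Drungilas and Dubickas (2003) asked whether this fails for every algebraic $a$. Andersson (2016) shows that it does under a conjecture on smooth values of polynomials.

## 5 Conclusion

The consistency of a dynamic specification test is governed by the polynomial relations among its lag weights. One parameter can be enough for the entire past, whereas Almon or rational lags of any fixed order can miss an almost perfect predictor. A non-rejection obtained with such weights supports the moment conditions that were checked, but cannot establish $H_0$ at any sample size.

Our results are asymptotic. In a given sample the statistic of Corollary 1(ii) varies continuously with $a$, so we claim no finite-sample gain from a transcendental shift. The process in Theorem 3 is ergodic but built from blocks, and we do not claim that it is mixing. Outside the log-linear class, we leave open which families without polynomial relations are consistent against every ergodic alternative.

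## Appendix A: Theorems & Proofs

Throughout, $C$ is a generic constant. For a finitely supported multi-index $\nu$, write $x^\nu=\prod_ix_i^{\nu_i}$, $\nu!=\prod_i\nu_i!$ and $|\nu|=\sum_i\nu_i$.

### Proof of Lemma 1

*Step 1: A Hilbert space.* The vectors $\mathbf e_\xi=(\xi^\nu/\sqrt{A^\nu\nu!})_\nu\in\ell^2$ satisfy

$$\langle\mathbf e_\xi,\mathbf e_\zeta\rangle=\exp\Big(\sum_i\xi_i\zeta_i/A_i\Big).$$

Since $\sum_iA_i<\infty$, the map $\xi\mapsto\mathbf e_\xi$ is bounded and continuous on any multiple of the box. Let $\mathbb H$ be the closed span of $\{\mathbf e_\xi:\xi\in\Xi\}$, and identify $h\in\mathbb H$ with the function $\xi\mapsto\langle h,\mathbf e_\xi\rangle$ on $\Xi$. Then $w_t$ is the projection on $\mathbb H$ of $\mathbf e_\zeta$ with $\zeta_i=A_ix_{t,i}$, so it is a bounded element of $\mathbb H$. Each version of $\|\cdot\|_\circ$ is a continuous norm on $\mathbb H^{\mathcal T}$.

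Dropping presample lags changes $w_t(\xi)$ by at most $C/t$. This changes both statistics by $O_p(T^{-1/2}\log T)$, and we ignore it.

Let $W_t$ stand for either $1$ or $N_t$, and let $\tilde\theta$ be the corresponding estimator. Stochastic orders refer to the joint law of the data and the resampling. For Hilbert-valued functions $g_t$ of the data,

$$E\Big[\big\|\textstyle\sum_t(N_t-1)g_t\big\|^2\,\Big|\,\text{data}\Big]\le\sum_t\|g_t\|^2.\tag{2}$$

We suppress $\tau$ where possible.

*Step 2: Part (i).* By (2) and the ergodic theorem, $T^{-1}\sum W_tg_t\to_pEg_t$ for square-integrable stationary functions $g_t$ of the process. Applying this to the tick loss and using convexity gives $\tilde\theta\to_p\theta$.

Moving $\theta$ by at most $\delta$ changes $\psi_t$ by at most $1(|y_t-R_t'\theta|\le\delta|R_t|)$, whose mean is $O(\delta)$. Hence $T^{-1/2}S_T\to_pE[\psi_tw_t]\ne0$ and $T^{-1/2}S_T^*\to_p0$. The statistic is of exact order $\sqrt T$ and the critical value is $o_p(\sqrt T)$.

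*Step 3: Linearisation.* This step follows the usual argument for autoregression quantiles (Koul and Saleh, 1995). Put $v_t=(w_t,R_t)$, so that $\|v_t\|\le C|R_t|$, and let

$$\Delta_t(u)=1(y_t\le R_t'\theta+T^{-1/2}R_t'u)-1(y_t\le R_t'\theta).$$

We show that, uniformly over bounded sets of $u$,

$$T^{-1/2}\sum_tW_t\Delta_t(u)v_t=E[f_t(R_t'\theta)v_tR_t']u+o_p(1).\tag{3}$$

For fixed $u$, dominated convergence gives $E\|\Delta_t(u)v_t\|^2\to0$. By (2) and the orthogonality of martingale differences, we may therefore replace $W_t\Delta_t(u)$ by $E[\Delta_t(u)\mid\mathcal F_{t-1}]$. The variable $\sqrt T\,E[\Delta_t(u)\mid\mathcal F_{t-1}]v_t$ is bounded in norm by $C|u||R_t|^2$ and converges in $L^1$ to $f_t(R_t'\theta)v_tR_t'u$. The ergodic theorem now gives (3) pointwise.

If $|u-u_0|\le\delta$, then

$$|\Delta_t(u)-\Delta_t(u_0)|\le I_t:=1\big(|y_t-R_t'\theta-T^{-1/2}R_t'u_0|\le T^{-1/2}\delta|R_t|\big).$$

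The same replacement gives $T^{-1/2}\sum W_tI_t\|v_t\|\le C\delta+o_p(1)$. A finite cover by balls of radius $\delta$ proves uniformity.

*Step 4: Central limit theorems.* Assume the condition in (ii). Put $g_t=(\psi_t(\tau)v_t)_{\tau\in\mathcal T}$ and $\bar g_t=\sum_{s=1}^{r-1}E[g_{t+s}\mid\mathcal F_t]$. Then $g_t+\bar g_t-\bar g_{t-1}$ is a square-integrable stationary ergodic martingale difference (Gordin, 1969).

The martingale central limit theorem applies to its finite-dimensional projections. The normalised sum of the remaining coordinates has the same second moment as a single term, which tends to zero as the projection grows. Hence $T^{-1/2}\sum g_t$ has a centred Gaussian limit, whose covariance is the long-run covariance of $g_t$.

Given the data, $T^{-1/2}\sum(N_t-1)g_t$ converges weakly, almost surely, to a centred Gaussian element with the covariance of $g_t$. This follows from the Lindeberg theorem for projections and from (2) for the remaining coordinates. The required convergence of sample second moments and truncated second moments follows from the ergodic theorem.

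*Step 5: Parts (ii) and (iii).* The change in the weighted tick loss between $\theta$ and $\theta+u/\sqrt T$ is

$$u'T^{-1/2}\sum_tW_t\psi_tR_t+\int_0^1u'T^{-1/2}\sum_tW_t\Delta_t(su)R_t\,ds.$$

By (3) the integral is $u'Ju/2+o_p(1)$, and the coefficient of the linear term is $O_p(1)$. The convexity argument of Pollard (1991) gives

$$\sqrt T(\tilde\theta-\theta)=-J^{-1}T^{-1/2}\sum_t W_t\psi_tR_t+o_p(1).$$

Using (3) again,

$$S_T=T^{-1/2}\sum_tV_t+o_p(1),\qquad S_T^*=T^{-1/2}\sum_t(N_t-1)V_t+o_p(1),$$

where $V_t=\psi_t\{w_t-E[f_t(R_t'\theta)w_tR_t']J^{-1}R_t\}$ is a continuous linear function of $g_t$. Denote the two Gaussian limits by $\mathbb G$ and $\mathbb G^*$. Since $\psi_t$ never vanishes, Assumption C implies that $\mathbb G^*$ is not identically zero.

A continuous norm of a nonzero centred Gaussian element of a separable Hilbert space has a distribution function that vanishes at zero and is continuous and strictly increasing on $[0,\infty)$ (see Davydov, Lifshits and Smorodina, 1998, Theorem 11.1). The critical value therefore converges in probability to the $1-\alpha$ quantile $c_\alpha>0$ of $\|\mathbb G^*\|_\circ$. The rejection probability converges to $\Pr(\|\mathbb G\|_\circ>c_\alpha)<1$.

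Under (iii), $g_t$ is serially uncorrelated. Then $\mathbb G$ and $\mathbb G^*$ have the same law and the limit is $\alpha$. ∎

### Proof of Theorem 1

*Part (i).* Let $P$ be a polynomial relation. Choose $L>p$ larger than every lag in $P$, and put $Q(\xi)=\xi_{0,L}P(\xi)$. Let $\tilde Z_t=(\tilde y_t,\tilde F_t')'$ be i.i.d. uniform on $(0,1)^{k+1}$. The vector $X_t=\arctan(\tilde Z_{t-1},\dots,\tilde Z_{t-L})$ has a smooth positive density $\varphi$ on an open cube.

Fix $0<\tau_0<\min\mathcal T$. Choose $\beta\in C_c^\infty((\tau_0,1))$ that is nonzero at every point of $\mathcal T$. Choose a nonzero $b\in C_c^\infty$ supported in the part of the cube where all $y$-coordinates are below $\arctan\tau_0$. Taking Fourier transforms shows that $Q(-\partial)b$ is not identically zero. Put

$$G=Q(-\partial)b/\varphi,\qquad G_t=G(X_t),$$

and scale $b$ so that $\sup|G|\,\sup|\beta'|\le1/2$. Define $F_t=\tilde F_t$, and let $y_t\in(0,1)$ be the unique solution of

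$$y_t+G_t\beta(y_t)=\tilde y_t.$$

Then $Z_t$ is a fixed function of $\tilde Z_t,\dots,\tilde Z_{t-L}$, so it is stationary, ergodic and finitely dependent.

If either $y_t$ or $\tilde y_t$ is below $\tau_0$, the two are equal. By the choice of the support of $b$, it follows that $G_t=G(\arctan(Z_{t-1},\dots,Z_{t-L}))$. It also follows that $Z_{t-l}=\tilde Z_{t-l}$ for $1\le l\le L$ whenever $G_t\ne0$.

In particular $Z$ and $\tilde Z$ generate the same filtration, and $Z$ is Markov of order $L$ with transition density $1+G_t\beta'(y)\in[1/2,3/2]$ on the unit cube. With $\theta(\tau)=(\tau,0,\dots,0)'$,

$$E[\psi_t(\tau)\mid\mathcal F_{t-1}]=\beta(\tau)G_t,\tag{4}$$

which is nonzero with positive probability.

On $\{G_t\ne0\}$, every instrument equals $H(X_t)$ times an $\mathcal F_{t-L-1}$-measurable factor. For $w_t(\xi)$, the function is $H(x)=\exp(\sum_{c}\sum_{l\le L}\xi_{c,l}x_{c,l})$, so $Q(\partial)H=Q(\xi)H=0$. For a regressor, $H$ is smooth and does not depend on $x_{0,L}$, so again $Q(\partial)H=0$. Since $X_t$ is independent of $\mathcal F_{t-L-1}$,

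$$E[G_tH(X_t)\mid\mathcal F_{t-L-1}]=\int H\,Q(-\partial)b\,dx=\int b\,Q(\partial)H\,dx=0.$$

This proves Assumption B1 and the condition of Lemma 1(ii) with $r=L+1$. The other regularity conditions follow from the form of the transition density. By (4), $H_0$ fails.

*Part (ii).* Suppose that $H_0$ fails at $\tau$, and put $M_\nu=E[\psi_t(\tau)x_t^\nu]$. The sequence $x_t$ generates $\mathcal F_{t-1}$. It takes values in a compact metrisable cube, on which polynomials are uniformly dense in the continuous functions. Hence

$$M_\nu\ne0\ \text{ for some }\nu.\tag{5}$$

Also, with absolute convergence for every $\xi\in\ell^1$,

$$E[\psi_t(\tau)w_t(\xi)]=\sum_\nu M_\nu\xi^\nu/\nu!.\tag{6}$$

Neither (5) nor (6) uses finite dependence.

Let $r$ be the smallest degree of a nonzero $M_\nu$. Since $R_t$ contains a constant, $r\ge1$. Let $m$ be the range of dependence. Suppose that $|\nu|=r$ and that $\nu$ involves a lag greater than $p+rm$. In the increasing list consisting of $p$ and the lags of $\nu$ that exceed $p$, two consecutive entries then differ by more than $m$.

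Split $\nu=\nu'+\nu''$ at this gap, with $\nu''\ne0$ containing the distant lags. Then $x_t^{\nu''}$ is independent of $\psi_t(\tau)x_t^{\nu'}$. Thus $M_\nu=M_{\nu'}Ex_t^{\nu''}=0$, by the minimality of $r$.

It follows that $P(\xi)=\sum_{|\nu|=r}M_\nu\xi^\nu/\nu!$ is a nonzero polynomial in finitely many weights. By hypothesis $P(\xi)\ne0$ for some $\xi\in\Xi$. By (6), $P(\xi)$ is the coefficient of $s^r$ in the entire function $s\mapsto E[\psi_t(\tau)w_t(s\xi)]$. This function is therefore nonzero at some $s\in(0,1]$, and Lemma 1(i) applies. ∎

### Proof of Theorem 2

Clearly (a) implies (b), and (b) implies (c) by Theorem 1(i).

Write $\lambda(\nu)=\sum_i\nu_i\lambda_i$. Condition (d) says that $\nu\mapsto\lambda(\nu)$ is injective. If $\lambda(\nu)=\lambda(\nu')$ with $\nu\ne\nu'$, then $(\xi^0)^{\nu'}\xi^\nu-(\xi^0)^\nu\xi^{\nu'}$ is a polynomial relation. Hence (c) implies (d).

Assume (d), and let $H_0$ fail at $\tau$. Fix $\gamma_0\in\mathcal G$. Consider the signed measure on $\mathbb R^g$ that puts mass $M_\nu\xi(\gamma_0)^\nu/\nu!$ at $\lambda(\nu)$. These points are distinct, so by (5) the measure is nonzero.

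For $u$ near zero, its Laplace transform converges absolutely and, by (6), equals $E[\psi_t(\tau)w_t(\xi(\gamma_0+u))]$. If this vanished near zero, the positive and negative parts of the measure would have the same finite Laplace transform there, and would coincide. That is impossible, so Lemma 1(i) gives (a). ∎

### Proof of Corollary 1

In (i), $\lambda_{c,l}=\log\mathfrak p_{c,l}$, and condition (d) is unique factorisation.

In (ii), take $\gamma=(-\log\Gamma_c,\kappa_c)_{c=0}^k$. Then $\lambda_{c,l}$ equals $(1,\log(l+a))$ in the $c$-th pair of coordinates and is zero elsewhere. An integer relation would give $\prod_l(l+a)^{n_l}=1$, with finitely many integers $n_l$ that are not all zero. Clearing denominators yields a nonzero integer polynomial with root $a$, a contradiction. ∎

### An auxiliary lemma

The next lemma provides a random label that is almost a function of $x$, but whose dependence on $x$ is invisible to solutions of $P(\partial)H=0$.

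Let $O$ be an open box. Let $\varphi(x\mid z)$ be positive probability densities on $O$, jointly continuous in $x$ and a Euclidean parameter $z$. Let $O_z\subset O$ have full measure, with $\{(z,x):x\in O_z\}$ open.

**Lemma 2:** *Let $P$ be a nonzero real polynomial, $m\ge2$ and $\epsilon\in(0,1)$. There are measurable functions $q_1(z,x),\dots,q_m(z,x)$, each at least $\epsilon/(4m)$ and summing to one, such that for every $z$*

$$(q_j-1/m)\,\varphi(\cdot\mid z)=P(-\partial)b_{j,z}\quad\text{with } b_{j,z}\in C_c^\infty(O_z),\tag{7}$$

$$\int\Big(1-\sum_jq_j^2\Big)\varphi(x\mid z)\,dx\le\epsilon.\tag{8}$$

**Proof.** First fix $z$. Call $b=(b_1,\dots,b_m)\in C_c^\infty(O_z)^m$ *admissible* if $\sum_jb_j=0$ and all the functions $q_j=1/m+P(-\partial)b_j/\varphi$ are positive. The zero tuple is admissible. Put $\mathcal E(b)=\int\sum_jq_j^2\varphi\le1$, and let $\mathcal E^*$ be its supremum over admissible tuples.

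Take an admissible $b$ and $j\ne j'$, and put $\rho=\min(q_j,q_{j'})$. Approximating $\rho\varphi/2$ from below, choose $\chi\in C_c^\infty(O_z)$ with

$$0\le\chi\le\rho\varphi/2,\qquad\int\chi^2/\varphi\ge\tfrac15\int\rho^2\varphi.$$

Let $P_r$ be the leading homogeneous part of $P$, of degree $r$. Choose a real vector $v\ne0$ with $P_r(v)\ne0$, and define

$$\tilde b_\omega=\operatorname{Re}\big[\chi(x)e^{\mathrm i\omega v'x}/P_r(-\mathrm i\omega v)\big].$$

Then $g_\omega:=P(-\partial)\tilde b_\omega=\chi\cos(\omega v'x)+O(1/\omega)$ uniformly, and $g_\omega$ vanishes outside the support of $\chi$.

Add $\tilde b_\omega$ to $b_j$ and subtract it from $b_{j'}$. For large $\omega$ the new tuple is admissible, because $\rho\varphi$ is bounded away from zero on the support of $\chi$. By the Riemann–Lebesgue lemma, the change in $\mathcal E$ is

$$2\int(q_j-q_{j'})g_\omega+2\int g_\omega^2/\varphi\ \longrightarrow\ \int\chi^2/\varphi\qquad(\omega\to\infty).$$

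Hence $\int\rho^2\varphi\le5(\mathcal E^*-\mathcal E(b))$ for every pair $j\ne j'$. Since

$$1-\sum_jq_j^2=\sum_{j\ne j'}q_jq_{j'}\le\sum_{j\ne j'}\min(q_j,q_{j'}),$$

the Cauchy–Schwarz inequality gives $1-\mathcal E(b)\le m^2\{5(\mathcal E^*-\mathcal E(b))\}^{1/2}$. Taking a maximising sequence shows that $\mathcal E^*=1$.

It remains to choose $b$ measurably in $z$. For each finite union of closed rational boxes in $O$, take a countable $C^r$-dense set of the smooth tuples supported there that sum to zero. List all these tuples in one sequence.

By approximation, for each $z$ some member of the sequence is admissible and has $\mathcal E>1-\epsilon/2$. For each member, the set of $z$ for which this holds is open. Choose the first such member and multiply it by $1-\epsilon/4$. This makes every $q_j$ at least $\epsilon/(4m)$ and lowers $\mathcal E$ by at most $\epsilon/2$. ∎

### Proof of Theorem 3

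We divide time into blocks, and let each block almost determine the innovations of the next through a label supplied by Lemma 2.

*Step 1: A differential operator.* Choose $L$ with $L-2p-1>2D_c(2L)$. Represent a block of observations at dates $1,\dots,L$ by

$$x=\arctan(Z_1,\dots,Z_L)\in O=(-\pi/2,\pi/2)^{(k+1)L}.$$

In this proof $x_{c,u}$ is the coordinate of series $c$ at date $u$. For $L<t\le2L$ and $0\le s<t$, put

$$J_s=\{1,\dots,L\}\cap\big(\{s-p,\dots,s\}\cup\{L-p+1,\dots,L\}\big).$$

With the convention $\zeta_{c,l}=0$ for $l\le0$, consider the vectors

$$(\xi_{c,t-u}+\zeta_{c,s-u})_{u\in\{1,\dots,L\}\setminus J_s},\qquad\xi,\zeta\in\Xi\cup\{0\}.$$

They have at least $L-2p-1$ coordinates, and they lie in a linear image of an algebraic set of dimension at most $2D_c(2L)$. Such an image is contained in an algebraic set of no greater dimension (Bochnak, Coste and Roy, 1998, Section 2.8). Hence some nonzero polynomial $P_{s,t}$ vanishes on all these vectors.

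Let $P=\prod_{s,t}P_{s,t}$, with $P(-\partial)$ acting on the variables $x_{c,1},\dots,x_{c,L}$. Note that $P(0)=0$. Let $b\in C_c^\infty(O)$, and let $f$ be locally bounded, measurable and free of the variables $x_{c,u}$ with $u\notin J_s$. Integrating the factor $P_{s,t}(-\partial)$ by parts in those variables gives

$$\int[P(-\partial)b](x)\,\exp\Big\{\sum_{u=1}^L(\xi_{c,t-u}+\zeta_{c,s-u})x_{c,u}\Big\}f(x)\,dx=0.\tag{9}$$

*Step 2: The process.* Let $\mathsf N$ be the standard normal distribution function and put $U_t=\mathsf N(e_t/\sigma)$. With the quantile coefficients of (1), $\psi_t(\tau)=1(U_t\le\tau)-\tau$. Let $n$ be a prime so large that $n\tau$ is not an integer for any $\tau\in\mathcal T$, and put $m=n^L$.

Let $\varphi(x\mid z)$ be the density of a block under (1), given that the preceding observation is $z$. Define the *word* of the block by

$$K(z,x)=(\lceil nU_1\rceil,\dots,\lceil nU_L\rceil).$$

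Under (1) the word is uniform on $m$ values, which we label $1,\dots,m$. It is locally constant on the set $O_z$ where no $nU_u$ is an integer. Apply Lemma 2 to $P$, $\varphi$ and $O_z$, with $\epsilon=1/(mn)$.

Suppose that the latest block is $x$, that it was preceded by the observation $z$, and that its last observation is $z^+$. Draw the next block $x^+$ from the density

$$m\,q_{K(z^+,x^+)}(z,x)\,\varphi(x^+\mid z^+).\tag{10}$$

The next word thus has law $q(z,x)$. The ratio of (10) to $\varphi(x^+\mid z^+)$ lies between $\epsilon/4$ and $m$.

The pairs $(z,x)$ form a Markov chain. Its two-step transition density is at least $(\epsilon/4)^2$ times that under (1). The latter is positive and depends on the initial state only through $z^+$, continuously. The chain is therefore irreducible and aperiodic, and sets on which $z^+$ is bounded are small.

Choose a norm in which $B$ is a contraction, and put $V=1+\|z^+\|^2$. The last observation of the next block is $B^Lz^+$ plus a term whose conditional second moment is at most $m$ times its constant value under (1). The conditional mean of the next value of $V$ is therefore at most $\rho V+C$, for some $\rho<1$. By the geometric drift criterion (Meyn and Tweedie, 2009, Theorem 15.0.1), the chain has a stationary ergodic version with $EV<\infty$. The bound on (10) then gives finite second moments at all dates.

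Concatenate the blocks, and place the time origin at an independent uniform position within a block. The resulting process $\{Z_t\}$ is stationary. It is ergodic because a shift-invariant event has the same probability, zero or one, for each of the $L$ positions.

The $L$ conditional laws given the position are ergodic under the shift by $L$. Any two of them are therefore either equal or distinguished by averages over the remote past. Consequently, conditional expectations given any $\mathcal F_t$ may be computed as if the position were known, and we do so below.

By (10), the density of $Z_t$ given $\mathcal F_{t-1}$ is its Gaussian density under (1), multiplied by $n$ times the conditional probability of the digit $\lceil nU_t\rceil$. This multiplier is bounded above and away from zero. As a function of $y_t$, it jumps only where $nU_t$ is an integer. Assumptions A–C therefore hold once B1 is verified, which is done in the next step.

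*Step 3: Orthogonality.* Fix $t$ and renumber the dates so that $t$ lies in the block $L+1,\dots,2L$. Let $K^+$ be the word of this block, let $x$ be the previous block, and let $z=Z_0$. Take $\tau,\tau'\in(0,1)$ and instruments $h,\tilde h$. Let $H$ be either $h_t$, or $h_t\psi_s(\tau')\tilde h_s$ with $s<t$.

Write $E_0$ for expectation given $\mathcal F_0$ when $Z_1,Z_2,\dots$ follow (1). Given $\mathcal F_0$, the density of the two blocks relative to (1) is $\ell(x)\,m\,q_{K^+}(z,x)$. Here $\ell$ is bounded and depends on $x$ only through $K(z,x)$. Since $\ell$ is locally constant on $O_z$, we have $\ell b_{j,z}\in C_c^\infty(O)$ and $\ell P(-\partial)b_{j,z}=P(-\partial)(\ell b_{j,z})$. By (7),

$$E[\psi_t(\tau)H\mid\mathcal F_0]=E_0[\ell\,\psi_t(\tau)H]+m\sum_j\int[P(-\partial)(\ell b_{j,z})](x)\;E_0[1(K^+=j)\psi_t(\tau)H\mid x]\,dx.\tag{11}$$

The first term vanishes, because $\ell H$ is $\mathcal F_{t-1}$-measurable and, under (1), $U_t$ is uniform and independent of the past.

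Now consider the conditional expectation inside the integral. If $s<0$ or $H=h_t$, we use (9) with $s=0$. Under (1), the observations after date $L$ and their innovations depend on $x$ only through $Z_L$. The variables $R_t$, $R_s$ and $\psi_s(\tau')$ involve the block $x$ only at dates in $J_s$.

The variables $x_{c,u}$ with $u\notin J_s$ therefore enter only through the exponential weights. Hence the conditional expectation is an exponential times a function $f$, exactly as in (9). Here $\xi$ or $\zeta$ is zero when the corresponding instrument is a regressor or is absent. Every integral in (11) vanishes, and

$$E[\psi_t(\tau)H\mid\mathcal F_0]=0.$$

Taking $H=1$ shows that $U_t$ is uniform. Taking $H=h_t$ gives B1 and part (a). Since $t-2L\le0$, it also gives the condition of Lemma 1(ii) with $r=2L$. The other choice of $H$ gives the condition of Lemma 1(iii). This proves (c).

*Step 4: Predictability.* Predict $K^+$ by the first $j$ that maximises $q_j(z,x)$. Given $\mathcal F_0$, the density of $x$ is at most $m\varphi(x\mid z)$. By (8), the probability of a wrong prediction is

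$$E\big[1-\max_jq_j\big]\le E\Big[1-\sum_jq_j^2\Big]\le m\epsilon=1/n.$$

Dividing the predicted digit by $n$ gives an $\mathcal F_{t-1}$-measurable $\hat U_t\in[0,1]$ with $E(U_t-\hat U_t)^2\le2/n$.

Let $\phi\in L^2(0,1)$, and let $\tilde\phi$ be Lipschitz on $[0,1]$. Since $U_t$ is uniform,

$$\{E\operatorname{Var}(\phi(U_t)\mid\mathcal F_{t-1})\}^{1/2}\le\|\phi-\tilde\phi\|_{L^2}+\operatorname{Lip}(\tilde\phi)\sqrt{2/n}.$$

Apply this to $\phi=\sigma\mathsf N^{-1}$ and to the finitely many functions $1(\cdot\le\tau)$, $\tau\in\mathcal T$. Choosing the approximations $\tilde\phi$ first, and then $n$ large, gives the inequalities in (b). Under $H_0$ the conditional variance of $\psi_t(\tau)$ would equal $\tau(1-\tau)$, so $H_0$ fails.

*Step 5: Part (d).* Write $x=(x^y,x^F)$. Now $\varphi(x\mid z)=\varphi^y(x^y\mid z)\varphi^F(x^F)$, words involve only $y$, and $P(-\partial)$ acts only on $x^F$. Apply Lemma 2 to $\varphi^F$ on the whole factor cube, and use the resulting $q_j(x^F)$ in (10).

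Steps 2 and 4 are unchanged. In Step 3, $b_{j,z}$ is replaced by $\varphi^y(x^y\mid z)b_j(x^F)$. For fixed $x^y$ this function is smooth and compactly supported in $x^F$, and $\ell$ is constant. The integration by parts in (9) therefore makes each integral over $x^F$ in (11) vanish. Fubini's theorem applies because the integrand is bounded by a constant times $\varphi(x\mid z)E_0[|H|\mid x]$. Thus (a)–(c) hold for this process.

By the product form of (10), the pairs consisting of one block of factors and the next block of the $U_t$ are i.i.d. The first member of a pair has density $\varphi^F$. The second has density $m\int q_j\varphi^F\,dx^F$ on the cell of $(0,1)^L$ with word $j$. By (7) and $P(0)=0$, this density equals one. Hence the factors have their law under (1) and the $U_t$ are i.i.d. uniform, so $\{y_t\}$ is the stationary Gaussian AR(1) of (1). ∎
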